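\documentclass[1p]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\DC}{\prescript{C}{}{D}^{\alpha}}
\newcommand{\IAB}{\prescript{AB}{}{I}^{\alpha}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}
\title{A Speed Limit for State Observers with Mittag-Leffler Kernel and Sharp Order Thresholds for Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mart\'inez-Fuentes and Delf\'in-Prieto designed observers for Atangana--Baleanu systems of order $0<\alpha<1$ with error $O(t^{-\alpha/2})$. We determine how far this rate can be improved for an observable linear system with $n$ states and $p<n$ independent outputs. We allow every well-posed, nonlinear, time-varying Atangana--Baleanu observer whose state consists of the estimate and of auxiliary variables started at zero. Solutions are understood in the integral sense. If the observer has fewer than $2n-p$ states, the best worst-case rate is exactly $t^{-\alpha}$, and the constant in the lower bound does not depend on the gains. With $2n-p$ states every positive rate can be attained. Convergence in finite time is possible exactly when there are at least $2n$ states. The lower bound extends to output-injection observers for Lipschitz nonlinear systems, and its constant is the best dimension-free one when time-varying outputs are allowed. For observable linear Caputo systems, in contrast, $n$ states already give every positive rate.
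\end{abstract}
\end{frontmatter}

\section{Introduction}\label{intro}

A fractional derivative weighs the whole past of a function with a slowly decaying kernel. In the Caputo derivative the kernel is a multiple of $t^{-\alpha}$, which is singular at the origin. Atangana and Baleanu \cite{AB} replaced it by a Mittag-Leffler function, which has the same tail and is bounded. Diethelm, Garrappa, Giusti and Stynes \cite{DGGS} showed that a bounded kernel restricts the initial values of classical solutions, and that equations with the Atangana--Baleanu--Caputo (ABC) derivative can be rewritten with Caputo derivatives.

An observer is a dynamic system that reconstructs the state of a plant from its output. For an observable linear plant of integer order, speed is only a matter of gain. The observer of Luenberger \cite{Luen} reaches every exponential rate, and time-varying gains give convergence in a prescribed time \cite{HK}.

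In the fractional case, exponential bounds are replaced by Mittag-Leffler bounds \cite{MM}. Mart\'inez-Fuentes and Delf\'in-Prieto \cite{MD} developed the Lyapunov direct method for the ABC derivative. They call an ABC system for the estimate $\hat x$ a Mittag-Leffler observer if
\begin{equation}\label{MLO}
\norm{x(t)-\hat x(t)}\le M\left[E_\alpha(-\hat c\,t^\alpha)\right]^d
\end{equation}
whenever the initial error is small. Their linear and nonlinear designs come with $d=1/2$. The definition permits all positive $d$ and $\hat c$, which raises the question of how large these numbers can be.

The closest obstruction known to us is due to Cong, Tuan and Trinh \cite[Theorem 6]{CTT}. If the right-hand side of a Caputo equation vanishes at the origin and is Lipschitz uniformly in time, then no nontrivial solution is $O(t^{-\beta})$ with $\beta>\alpha$. Shen and Lam \cite{SL} ruled out finite-time stable equilibria. For an observer, the first result gives no bound that is uniform in the gain, and it does not apply to unbounded or non-Lipschitz gains. Neither result covers auxiliary states that do not tend to zero.

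Fast estimation is known to be possible if the estimate is not required to solve an equation of the same type as the plant. Examples are the algebraic integral formulas of Wei, Liu and Boutat \cite{WLB} and the observers built on an associated integer-order system in the thesis of Weise \cite{Weise}. Any speed limit for \eqref{MLO} must therefore come from the structure of the observer.

The purpose of this paper is to find that limit. We enlarge the class of \cite{MD} by allowing $m$ auxiliary states started at zero, explicit dependence on time, and any right-hand side for which the equations are well posed in the integral sense. As in \cite{MD}, the estimate is part of the state of the observer. For an observable linear plant with $n$ states and $p<n$ independent outputs, Theorem \ref{main} gives the following classification.

\begin{center}
\begin{tabular}{ll}
\hline
Order $n+m$ of the observer & Best worst-case error\\
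\hline
$n,\dots,2n-p-1$ & of exact order $t^{-\alpha}$, whatever the gains\\
$2n-p,\dots,2n-1$ & any positive rate, but never zero in finite time\\
$2n$ or more & zero after any prescribed time\\
\hline
\end{tabular}
\end{center}

The lower bound in the first line has an explicit constant that depends only on the kernel and on the Lipschitz constant of the plant. It also holds for output-injection observers of Lipschitz nonlinear plants, and for general observers of two classes of nonlinear plants (Theorem \ref{limit}). If time-varying outputs are allowed, no larger constant works in all dimensions (Theorem \ref{sharp}).

The threshold $2n-p$ disappears when the kernel is singular. Every observable linear Caputo plant has a smooth time-varying observer of order $n$ that attains any given positive rate on a given ball of initial errors (Theorem \ref{caputo}). Thus two kernels with the same tail lead to different answers to a question about large times.

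The reason for the threshold can be stated briefly. The memory term pushes the estimate with a force of size $t^{-\alpha}$ that depends on all $n$ coordinates of the initial error. With a bounded kernel this force has to be cancelled at every instant, and the output error and the auxiliary states supply only $p+m$ numbers for doing so. We make this precise with the Borsuk--Ulam theorem. Using that theorem to bound the dimension of a continuous encoding is an established method; see DeVore, Howard and Micchelli \cite{DHM} and, for the exact online computation of discrete convolutions, Andersson and Yehudayoff \cite{AY}. Our fast ABC observers treat the initial error as an unknown parameter, an idea familiar from \cite{OBPA}. The order $2n$ also appears in the integer-order finite-time observer of \cite{EK}, which uses a delay.

\section{Equations with Mittag-Leffler Kernel}

This section fixes the notion of solution and collects what we need about linear equations. Norms are Euclidean, $*$ is convolution on $[0,t]$, and $0<\alpha<1$. Let $B(\alpha)>0$ be the normalization constant of \cite{AB}, let $E_\alpha(z)=\sum_{j\ge0}z^j/\Gamma(\alpha j+1)$, and put
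\[
\mu=\frac{B(\alpha)}{1-\alpha},\qquad \lambda=\frac{\alpha}{1-\alpha},\qquad k(t)=E_\alpha(-\lambda t^\alpha),\qquad q=-k'.
\]
The kernel $k$ is completely monotone, has Laplace transform $s^{\alpha-1}/(s^\alpha+\lambda)$, and satisfies
\begin{equation}\label{tail}
k(t)\sim\frac{t^{-\alpha}}{\lambda\Gamma(1-\alpha)}\qquad(t\to\infty);
\end{equation}
see \cite{GKMR}. Hence $k$ is log-convex, $q$ is positive and decreasing, $\int_0^tq=1-k(t)$, and $q(t)\le 2k(t/2)/t=O(t^{-1-\alpha})$. The Laplace transform of $q$ is $\lambda/(s^\alpha+\lambda)$.

For an absolutely continuous $x$ with $x(0)=x_0$, the ABC derivative is $\mu\,k*x'$. Integration by parts turns it into
\begin{equation}\label{D}
\D x=\mu\,(x-q*x-k\,x_0).
\end{equation}
We use \eqref{D} for every locally bounded Borel function $x$ that is given together with a vector $x_0$, called its initial datum.

\begin{definition}
A solution of $\D x=f(t,x)$ with initial datum $x_0$ is a locally bounded Borel function on $[0,\infty)$ that satisfies the equation at every $t\ge0$.
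\end{definition}

\begin{rem}
Let $I^\alpha$ be the Riemann--Liouville integral and $\IAB=\mu^{-1}(1+\lambda I^\alpha)$ the Atangana--Baleanu integral. The operators $1+\lambda I^\alpha$ and $1-q\,*$ are inverse to each other, as their Laplace symbols show. So $\D x=g$ is equivalent to $x=x_0+\IAB g$, the integral equation used in \cite{MD}. Its solutions satisfy $x(0)=x_0+g(0)/\mu$. Classical solutions exist only if $g(0)=0$ \cite{DGGS}, and they are solutions in our sense.
\end{rem}

\begin{lemma}\label{linear}
Let $F(t)$, $(\mu I-F(t))^{-1}$ and $b(t)$ be locally bounded and Borel. Then $\D x=F(t)x+b(t)$ has exactly one solution for each $x_0$, and
\[
\sup_{[0,T]}\norm{x}\le c\,\Big(\norm{x_0}+\sup_{[0,T]}\norm{b}\Big),
\]
where $c$ depends only on the kernel, on $T$ and on $\sup_{[0,T]}\norm{(\mu I-F)^{-1}}$.
\end{lemma}

\begin{proof}
The equation reads $x=(\mu I-F)^{-1}(\mu\,q*x+\mu kx_0+b)$. In the norm $\sup_{[0,T]}\exp(-\theta t)\norm{x(t)}$, convolution with $q$ has norm at most $\lambda/(\theta^\alpha+\lambda)$. For large $\theta$ the contraction principle applies.
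\end{proof}

\begin{lemma}\label{flow}
Suppose that $\mu$ is not an eigenvalue of $A$, and let $S=\mu(\mu I-A)^{-1}$. The solution of $\D x=Ax$ is $\Phi(t)x_0$, where
\[
\Phi(t)=S\,E_\alpha\big(\lambda(S-I)t^\alpha\big).
\]
The matrix $\Phi(t)$ is invertible outside a discrete set of times. If $(A,C)$ is observable and $C\Phi(t)v=0$ on an interval of positive length, then $v=0$.
\end{lemma}

\begin{proof}
The equation $\Phi=S(q*\Phi+kI)$ has the transformed solution $Ss^{\alpha-1}(s^\alpha I-\lambda(S-I))^{-1}$, which gives the formula. The determinant of $\Phi$ is an entire function of $t^\alpha$ and is nonzero at $t=0$, so its zeros are isolated. If $C\Phi v$ vanishes on an interval, then $CS(S-I)^jv=0$ for all $j\ge0$. Hence $CS^jv=0$ for all $j\ge1$, and by the Cayley--Hamilton theorem for all $j\in\mathbb Z$. Since $A=\mu(I-S^{-1})$, we get $CA^jv=0$ for all $j\ge0$, and so $v=0$.
\end{proof}

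\section{Some Convolution Inequalities}

We need three inequalities. The first is a standard property of heavy-tailed densities.

\begin{lemma}\label{conv}
\begin{enumerate}
\item[(i)] For $\tau>0$ one has $q*\one_{[0,\tau]}\le(1/k(\tau)-1)\,k$, and $q*\one_{[0,\tau]}=o(k)$ at infinity.
\item[(ii)] One has $q*k\sim k$ at infinity. In particular $c_0=\sup\,(q*k)/k$ is finite.
\item[(iii)] If $w\ge0$ is locally bounded and Borel, then $\limsup_{t\to\infty}(q*w)/k\le\limsup_{t\to\infty} w/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $(q*\one_{[0,\tau]})(t)=k((t-\tau)_+)-k(t)$. Monotonicity and log-convexity give $k((t-\tau)_+)k(\tau)\le k(t)$. Together with \eqref{tail}, this proves (i). For $0<\delta<1$,
\[
k(t)(1-k(t))\le(q*k)(t)\le k((1-\delta)t)+q(\delta t)\int_0^tk .
\]
The last term is $O(t^{-2\alpha})$, so (ii) follows from \eqref{tail} as $\delta\to0$. Finally, if $w\le\ell k$ on $[\tau,\infty)$, then $w\le\ell k+(\sup_{[0,\tau]}w)\one_{[0,\tau]}$ everywhere, and (i) and (ii) give (iii).
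\end{proof}

The second inequality raises the exponent in \cite{MD} from $1/2$ to $1$. It estimates the norm in place of its square. This device is known for singular kernels from the work of Vergara and Zacher \cite{VZ}, and we claim no novelty for it.

\begin{lemma}\label{decay}
\begin{enumerate}
\item[(i)] Let $0<\nu<1$. If a locally bounded Borel function satisfies $v\le\nu(q*v+kv_0)$, then $v(t)\le\nu E_\alpha(-\lambda(1-\nu)t^\alpha)\,v_0$.
\item[(ii)] Let $P$ be symmetric positive definite, $\norm{e}_P=(e^\intercal Pe)^{1/2}$ and $c>0$. If $e^\intercal P\,\D e\le-c\norm{e}_P^2$ at all times, then, with $\nu=\mu/(\mu+c)$,
\[
\norm{e(t)}_P\le\nu E_\alpha(-\lambda(1-\nu)t^\alpha)\norm{e_0}_P .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{flow} with $S=\nu$, the claimed bound $\bar v$ in (i) satisfies the hypothesis with equality. Hence $\sup_{[0,T]}(v-\bar v)_+\le\nu\sup_{[0,T]}(v-\bar v)_+$, which gives $v\le\bar v$. In (ii), formula \eqref{D} and the Cauchy--Schwarz inequality give
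\[
(\mu+c)\norm{e}_P^2\le\mu\norm{e}_P\big(q*\norm{e}_P+k\norm{e_0}_P\big),
\]
so (i) applies to $v=\norm{e}_P$.
\end{proof}

The third inequality is where the boundedness of the kernel enters. It uses the derivative at one instant only, so the pair of functions may change from one instant to the next.

\begin{lemma}\label{pair}
Let $\rho:[0,\infty)\to[0,\infty)$ be nonincreasing and let $L\ge0$.
\begin{enumerate}
\item[(i)] Let $e^\pm$ have initial data $\pm e_0$ with $\norm{e_0}=r>0$, and let $\norm{e^\pm}\le r\rho$ on $[0,t]$. If $\norm{\D e^+(t)-\D e^-(t)}\le L\norm{e^+(t)-e^-(t)}$, then
\begin{equation}\label{key}
k(t)\le(1+L/\mu)\,\rho(t)+(q*\rho)(t).
\end{equation}
\item[(ii)] If \eqref{key} holds for a dense set of times, then
\begin{equation}\label{bound}
\liminf_{t\to\infty}\frac{\rho(t)}{k(t)}\ge\frac{\mu}{2\mu+L}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Put $w=e^+-e^-$. By \eqref{D}, $2k(t)e_0=w(t)-(q*w)(t)-\mu^{-1}\D w(t)$. Taking norms and dividing by $2r$ gives (i).

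In (ii) we may assume that $\rho\to0$. Fix $\delta>0$. Given $s>0$, choose $t\in[(1+\delta)s,(1+2\delta)s]$ at which \eqref{key} holds. Then
\[
(q*\rho)(t)\le\rho(s)+q(\delta s)\int_0^s\rho=\rho(s)+o(s^{-\alpha}).
\]
Therefore $k((1+2\delta)s)\le(2+L/\mu)\rho(s)+o(s^{-\alpha})$. Divide by $k(s)$, let $s\to\infty$, and then let $\delta\to0$.
\end{proof}

\section{On Observers of Low Order and Their Speed Limit}

Consider the plant
\begin{equation}\label{plant}
\D x=f(t,x),\qquad y=h(t,x),\qquad x\in\R^n,\quad y\in\R^p,
\end{equation}
where $f$ is Lipschitz in $x$ with a constant $L$ independent of $t$, and $h$ is continuous in $x$. A known input is included in the dependence on $t$.

\begin{definition}\label{defobs}
An observer of order $n+m$ for \eqref{plant} is a system
\begin{equation}\label{obs}
\D\hat x=G(t,\hat x,\xi,y),\qquad \D\xi=H(t,\hat x,\xi,y),\qquad \hat x\in\R^n,\quad\xi\in\R^m,
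\end{equation}
with $\xi_0=0$, that is well posed in the following sense. For all data $(x_0,\hat x_0)$ under consideration, \eqref{plant}--\eqref{obs} has a unique solution, and the value of this solution at each fixed time depends continuously on the data. We write $e=\hat x-x$ and $e_0=\hat x_0-x_0$.
\end{definition}

No regularity or growth condition is placed on $G$ or $H$. The observers of \cite{MD} have $m=0$.

\begin{definition}
A nonincreasing function $\rho:[0,\infty)\to[0,\infty)$ is a uniform error bound if there is $r>0$ such that
\begin{equation}\label{err}
\norm{e(t)}\le r\rho(t)\qquad(t\ge0)
\end{equation}
for all $x_0\in\R^n$ and all $\norm{e_0}\le r$.
\end{definition}

Thus \eqref{MLO}, with $M$ independent of the data, provides a uniform error bound.

\subsection{A Lower Bound Independent of the Gain}

We use the Borsuk--Ulam theorem in this form \cite{Mat}: a continuous map from a sphere in $\R^N$ to $\R^{N'}$, where $N'<N$, takes equal values at some pair of antipodal points.

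\begin{thm}\label{limit}
Consider an observer with $m+p<n$ and a nonincreasing $\rho:[0,\infty)\to[0,\infty)$. Assume one of the following.
\begin{enumerate}
\item[(a)] The observer has the output-injection form $G=f(t,\hat x)+U(t,h(t,\hat x),\xi,y)$, with $U$ arbitrary, and \eqref{err} holds for one $x_0$, one $r>0$ and all $\norm{e_0}=r$.
\item[(b)] One has $f=Ax+\varphi(t,x)$, where $\mu$ is not an eigenvalue of $A$ and $\varphi$ is bounded on each set $[0,T]\times\R^n$, and $\rho$ is a uniform error bound.
\item[(c)] The function $f$ does not depend on $t$, $L<\mu$, and $f$ vanishes and is differentiable at a point $x_*$. Moreover $\norm{e(t)}\le\rho(t)\norm{e_0}$ for all $t\ge0$ and all $x_0,\hat x_0$ in a neighborhood of $x_*$.
\end{enumerate}
Then
\[
\liminf_{t\to\infty}\frac{\rho(t)}{E_\alpha(-\lambda t^\alpha)}\ge\frac{\mu}{2\mu+L}.
\]
\end{thm}

\begin{proof}
By Lemma \ref{pair}(ii), it suffices to prove \eqref{key} for a dense set of times.

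\emph{Case (a).} Fix $t$. The map $e_0\mapsto(h(t,\hat x(t)),\xi(t))$ is continuous from the sphere $\norm{e_0}=r$ in $\R^n$ to $\R^{p+m}$. So it agrees at two points $\pm e_0$. The two solutions share $x$ and $y$, and hence have the same value of $U$ at time $t$. Therefore
\[
\D e^+(t)-\D e^-(t)=f(t,\hat x^+(t))-f(t,\hat x^-(t)).
\]
Since $\hat x^+-\hat x^-=e^+-e^-$, Lemma \ref{pair}(i) gives \eqref{key}.

\emph{Cases (b) and (c).} Here $G$ may depend on $\hat x$ in any way, so we vary the plant trajectory as well. Put $x_*=0$ in case (b) and $A=f'(x_*)$ in case (c). In the latter case $\norm{A}\le L<\mu$, so Lemma \ref{flow} applies in both. Fix a time $t$ at which $\Phi(t)$ is invertible; such times are dense. Write $x(t;x_0)$ for the solution of the plant. We claim that there are $R,r>0$ such that \eqref{err} holds for all data
\[
x_0=x_*+v,\qquad\hat x_0=x_0+e_0,\qquad\norm{v}\le R,\quad\norm{e_0}\le r,
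\]
and such that
\begin{equation}\label{sep}
\norm{x(t;x_*+v)-x(t;x_*-v)}>2r\rho(t)\qquad\text{whenever }\norm{v}=R.
\end{equation}

In case (b), Lemma \ref{linear} shows that $x(t;v)-\Phi(t)v$ is bounded in $v$. We keep the given $r$ and take $R$ large.

In case (c), along each solution we can write $f(x(s))=F(s)(x(s)-x_*)$ with $\norm{F(s)}\le L$. Lemma \ref{linear} gives $x-x_*=O(\norm{v})$ on $[0,t]$. Then $f(x)-A(x-x_*)=o(\norm{v})$ on $[0,t]$, and the same lemma gives $x(t;x_*+v)=x_*+\Phi(t)v+o(\norm{v})$. For small $R$ the left side of \eqref{sep} is therefore bounded below by a positive number, and we then take $r$ small. This proves the claim.

The boundary of $\{\norm{v}\le R\}\times\{\norm{e_0}\le r\}$ is the image of a sphere in $\R^{2n}$ under an odd homeomorphism. On this boundary consider the continuous map
\[
(v,e_0)\longmapsto\big(\hat x(t),\xi(t),y(t)\big)\in\R^{n+m+p}.
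\]
Since $n+m+p<2n$, it agrees at two points $\pm(v,e_0)$. From $\hat x^+(t)=\hat x^-(t)$ we obtain
\[
\norm{x^+(t)-x^-(t)}=\norm{e^+(t)-e^-(t)}\le2r\rho(t).
\]
By \eqref{sep} we must have $\norm{v}<R$, and hence $\norm{e_0}=r$. All arguments of $G$ coincide at time $t$, so
\[
\D e^+(t)-\D e^-(t)=f(t,x^-(t))-f(t,x^+(t)).
\]
The right side has norm at most $L\norm{e^+(t)-e^-(t)}$, and Lemma \ref{pair}(i) gives \eqref{key}.
\end{proof}

\begin{rem}
The proof uses neither the equation for $\xi$ nor its initial datum. The theorem therefore holds if $\xi(t)$ is any vector of $m$ signals that depends continuously on the data. These may be adaptive gains, delayed measurements, or outputs of a filter of any dimension.
\end{rem}

\begin{cor}\label{corML}
Under the hypotheses of Theorem \ref{limit}, let $\rho(t)=M_1[E_\alpha(-\hat c\,t^\alpha)]^d$ with $M_1,\hat c,d>0$. Then $d\le1$. If $d=1$, then
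\[
\frac{\hat c}{M_1}\le\frac{2\alpha}{1-\alpha}+\frac{\alpha L}{B(\alpha)}.
\]
\end{cor}

\begin{proof}
By \eqref{tail}, $E_\alpha(-\hat c\,t^\alpha)/k(t)\to\lambda/\hat c$. So $\rho/k$ tends to zero if $d>1$, and to $M_1\lambda/\hat c$ if $d=1$.
\end{proof}

The high-gain observer of \cite[Section 6.2]{MD} has the form (a) with $p=1$ and $m=0$. For $n\ge2$, no choice of its gain can exceed the bound of Corollary \ref{corML}.

Two weaker restrictions remain in force up to order $2n-1$.

\begin{thm}\label{nofinite}
Consider an observer with $m<n$. Let $\rho:[0,\infty)\to[0,\infty)$ be nonincreasing, and let \eqref{err} hold for one $x_0$, one $r>0$ and all $\norm{e_0}=r$. Then $\rho(t)>0$ for every $t$. If $G$ is Lipschitz in $\hat x$ with a constant $L'$ independent of $(t,\xi,y)$, then \eqref{bound} holds with $L'$ in place of $L$.
\end{thm}

\begin{proof}
For each $t$, the Borsuk--Ulam theorem gives data $\pm e_0$ with $\xi^+(t)=\xi^-(t)$. Then $\D e^+(t)-\D e^-(t)$ is the difference of two values of $G$ whose arguments differ only in $\hat x$. Lemma \ref{pair} now proves the second statement.

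Suppose that $\rho(T)=0$. For $t\ge T$ we also have $\hat x^+(t)=\hat x^-(t)$, so $\D e^+(t)=\D e^-(t)$. Lemma \ref{pair}(i) gives $k(t)\le\rho(0)(q*\one_{[0,T]})(t)$ for all $t\ge T$. This contradicts Lemma \ref{conv}(i).
\end{proof}

\subsection{Optimality of the Constant}

\begin{thm}\label{sharp}
Let $L>0$ and $\varepsilon>0$. For some $n$, the plant $\D x=-Lx$ in $\R^n$ has a periodic, piecewise constant linear output with $p=n-1$ and an observer with $m=0$ that satisfy both (a) and (b), with a uniform error bound such that
\[
\limsup_{t\to\infty}\frac{\rho(t)}{k(t)}\le\frac{\mu}{2\mu+L}+\varepsilon .
\]
\end{thm}

\begin{proof}
Let $j(t)$ run through $1,\dots,n$ with period $\tau$, staying equally long at each value. Let $y$ consist of the coordinates $x_i$ with $i\ne j(t)$, and take
\[
\D\hat x_i=-L\hat x_i+2(\mu+L)\,\one_{\{i\ne j(t)\}}\,(\hat x_i-x_i).
\]
This observer is well posed by Lemma \ref{linear}. The coordinates of the error are decoupled, so we fix $i$ and give $e_i$ the initial datum $1$. Put $\nu=\mu/(\mu+L)$ and $z=q*e_i+k$. By \eqref{D},
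\[
e_i=\sigma z,\qquad z=q*(\sigma z)+k,
\]
where $\sigma(t)=\nu$ if $j(t)=i$ and $\sigma(t)=-\nu$ otherwise. Lemma \ref{decay}(i), applied to $\abs{e_i}$, gives $z=O(k)$.

The mean of $\sigma$ is $\bar\sigma=-\nu(1-2/n)$. Put $z_*=1/(1-\bar\sigma)$ and $w=z-z_*k$. Then
\begin{equation}\label{avg}
w=q*(\sigma w)+z_*\Big(\big[q*(\sigma k)-k\,(q*\sigma)\big]+k\,\big(q*(\sigma-\bar\sigma)\big)-\bar\sigma k^2\Big).
\end{equation}
Since $\abs{\sigma}\le1$ and $k$ decreases, the square bracket has modulus at most $q*k-k(1-k)$. This is $o(k)$ by Lemma \ref{conv}(ii).

Next, cut $\int_0^tq(s)(\sigma(t-s)-\bar\sigma)\,ds$ at the multiples of $\tau$. The first and the last piece are each at most $2\int_0^\tau q$ in modulus. On a full period $[l\tau,(l+1)\tau]$ with $l\ge1$ the second factor has mean zero, so the piece is at most $2\tau\big(q(l\tau)-q((l+1)\tau)\big)$. These bounds add up to at most $2\tau q(\tau)\le2\int_0^\tau q$. Hence $\abs{q*(\sigma-\bar\sigma)}\le6(1-k(\tau))$.

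Let $\ell=\limsup\abs{w}/k$, which is finite. By \eqref{avg} and Lemma \ref{conv}(iii), $\ell\le\nu\ell+6z_*(1-k(\tau))$. Consequently
\[
\limsup_{t\to\infty}\frac{\abs{e_i(t)}}{k(t)}\le\frac{\nu}{1+\nu(1-2/n)}\left(1+\frac{6(1-k(\tau))}{1-\nu}\right).
\]
As $n\to\infty$ and $\tau\to0$, the right side tends to $\nu/(1+\nu)=\mu/(2\mu+L)$. The function $\rho(t)=\max_i\sup_{s\ge t}\abs{e_i(s)}$ is a uniform error bound, and it obeys the same estimate because $k$ decreases.
\end{proof}

\section{Fast Observers for Linear Systems}

We now show that the conditions $m+p<n$ and $m<n$ cannot be relaxed. Throughout this section the plant is
\begin{equation}\label{lin}
\D x=Ax+b(t),\qquad y=Cx,
\end{equation}
where $b$ is known and continuous, $C\in\R^{p\times n}$ has rank $p<n$, and $(A,C)$ is observable. We assume that $\mu$ is not an eigenvalue of $A$; otherwise the equation at $t=0$ is not solvable for all $x_0$. We keep the notation $S$ and $\Phi$ of Lemma \ref{flow}.

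Our observers are linear:
\begin{equation}\label{linobs}
\D\hat x=A\hat x+b(t)+K(t)\zeta,\qquad\D\xi=J(t)\zeta,\qquad\zeta=\begin{bmatrix}C\hat x-y\\ \xi\end{bmatrix}.
\end{equation}
Their error system is
\begin{equation}\label{errsys}
\D e=Ae+K(t)\zeta,\qquad\D\xi=J(t)\zeta,\qquad\zeta=\begin{bmatrix}Ce\\ \xi\end{bmatrix}.
\end{equation}
When it is well posed, $\hat x_0=x_0$ implies $\hat x=x$ at all times, as required in \cite{MD}.

\subsection{An Observer of Order $2n-p$}

\begin{thm}\label{fast}
Let $T>0$ and let $\varepsilon:[0,\infty)\to(0,\infty)$ be continuous. There is an observer \eqref{linobs} with $m=n-p$ and continuous gains such that $e=\Psi(t)e_0$ and $\xi=W(t)e_0$ for all data, where $\Psi$ and $W$ are bounded and
\[
\norm{\Psi(t)}\le\varepsilon(t)\qquad(t\ge T).
\]
\end{thm}

\begin{proof}
We first choose continuous functions $\Psi$ and $W$, with initial data $I$ and $0$, and then read off the gains. An ABC equation is implicit in the current state, so the choice must also make \eqref{errsys} well posed.

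The matrix $CS$ has rank $p$. Hence there are $W_*\in\R^{m\times n}$ and $\delta>0$ such that
\begin{equation}\label{open}
\begin{bmatrix}CX\\ Y\end{bmatrix}\text{ is invertible whenever }\norm{X-S}\le\delta\text{ and }\norm{Y-W_*}\le\delta .
\end{equation}

\emph{Step 1: the error.} Put $c_1=\norm{S}(\norm{S}+\delta)$. Choose $0<\tau\le T/2$ so small that $\norm{\Phi-S}\le\delta$ on $[0,\tau]$ and $c_1(1/k(2\tau)-1)\le\delta/2$. Choose a continuous $\sigma:[\tau,\infty)\to(0,1]$ with $\sigma(\tau)=1$ and
\[
\sigma(t)\le\frac{\delta\,k(t)}{2c_0c_1},\qquad\sigma(t)\norm{\Phi(\tau)}\le\varepsilon(t)\qquad(t\ge2\tau).
\]
Let $\Psi=\Phi$ on $[0,\tau]$ and $\Psi=\sigma\Phi(\tau)$ afterwards. Put $Z=q*\Psi+kI$. We have $\norm{S}\norm{\Psi}\le c_1\one_{[0,2\tau]}+\delta k/(2c_0)$, so Lemma \ref{conv} gives
\begin{equation}\label{Zbound}
\norm{SZ(t)/k(t)-S}\le\delta\qquad(t\ge0).
\end{equation}

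\emph{Step 2: the auxiliary state on $[0,\tau]$.} Let $\chi\ge0$ be continuous, not identically zero, and compactly supported in $(0,\tau)$. By Lemma \ref{flow}, the Gramian
\[
P=\frac{\lambda}{\mu\Gamma(\alpha)}\int_0^\tau(\tau-s)^{\alpha-1}\chi(s)\,\Phi(s)^\intercal C^\intercal C\Phi(s)\,ds
\]
is invertible. On $[0,\tau]$ put
\[
J_0=\chi W_*P^{-1}\Phi^\intercal C^\intercal,\qquad K=0,\qquad J=\begin{bmatrix}J_0&0\end{bmatrix},\qquad W=\IAB(J_0C\Phi).
\]
Then $(\Psi e_0,We_0)$ solves \eqref{errsys} on $[0,\tau]$. Moreover $W(\tau)=W_*$ and $\D W(\tau)=0$, so $(q*W)(\tau)=W_*$.

\emph{Step 3: the auxiliary state after $\tau$.} The function $Q(t)=\int_0^\tau q(t-s)W(s)\,ds$ is bounded and continuous on $[\tau,\infty)$, and $Q(\tau)=W_*$. Choose $\tau'>\tau$ with $\norm{Q-W_*}\le\delta$ on $[\tau,\tau']$. Let $\omega\ge1$ be continuous, with $\omega(\tau)=1$, and equal to a constant on $[(\tau+\tau')/2,\infty)$. If this constant is large enough, then
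\[
\gamma(t):=\int_\tau^tq(t-s)\omega(s)\,ds\ge\delta^{-1}\sup\norm{Q-W_*}\qquad(t\ge\tau').
\]
Put $W=\omega W_*$ for $t\ge\tau$. Then $q*W=Q+\gamma W_*$, and hence
\begin{equation}\label{Wbound}
\left\lVert\frac{(q*W)(t)}{1+\gamma(t)}-W_*\right\rVert=\frac{\norm{Q(t)-W_*}}{1+\gamma(t)}\le\delta\qquad(t\ge\tau).
\end{equation}

\emph{Step 4: the gains.} Multiplying a block row by a positive number preserves invertibility. So, by \eqref{open}, \eqref{Zbound} and \eqref{Wbound}, both
\[
N=\begin{bmatrix}C\Psi\\ W\end{bmatrix}\qquad\text{and}\qquad\widetilde N=\begin{bmatrix}CSZ\\ q*W\end{bmatrix}
\]
are invertible for every $t\ge\tau$. For these $t$ define
\[
K=(\D\Psi-A\Psi)N^{-1},\qquad J=(\D W)N^{-1}.
\]
By \eqref{D} these functions are continuous, and both vanish at $\tau$. So the gains are continuous on $[0,\infty)$, and $(\Psi e_0,We_0)$ solves \eqref{errsys} at all times.

\emph{Step 5: well-posedness.} Let $F(t)$ be the coefficient matrix of \eqref{errsys}. It is continuous, so by Lemma \ref{linear} it is enough to show that $\mu$ is never one of its eigenvalues. On $[0,\tau]$ it is block triangular with diagonal blocks $A$ and $0$. Let $t>\tau$ and suppose that $F(t)$ maps a vector $(u,w)$ to $\mu(u,w)$. Define $v$ by $Nv=(Cu,w)$, so that $Cu=C\Psi v$ and $w=Wv$. By \eqref{D},
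\[
\D\Psi-A\Psi=(\mu I-A)\Psi-\mu Z,\qquad\D W=\mu(W-q*W).
\]
The eigenvalue equation therefore reads
\[
u=\Psi v-SZv,\qquad w=Wv-(q*W)v .
\]
It follows that $\widetilde Nv=0$. Hence $v=0$, and then $u=0$ and $w=0$.
\end{proof}

\subsection{A Finite-Time Observer of Order $2n$}

\begin{thm}\label{finite}
For every $T>0$ there is an observer \eqref{linobs} with $m=n$ and bounded continuous gains such that $e=\Psi(t)e_0$ for all data, where $\Psi$ is continuous and vanishes on $[T,\infty)$.
\end{thm}

\begin{proof}
Take $W_*=I$, $\delta=1/2$ and $\tau=T/2$. Let $\Psi$ be any continuous function equal to $\Phi$ on $[0,\tau]$ and to zero on $[T,\infty)$. Carry out Steps 2 and 3 of the previous proof. For $t\ge\tau$ we then have $W=\omega I$, and $q*W$ is invertible by \eqref{Wbound}. For these $t$ define the gains by
\[
K\zeta=\omega^{-1}(\D\Psi-A\Psi)\,\xi,\qquad J\zeta=\omega^{-1}(\D W)\,\xi .
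\]
They are bounded and continuous, they vanish at $\tau$, and $(\Psi e_0,We_0)$ solves \eqref{errsys}. For $t\ge\tau$ the matrix $\mu I-F(t)$ is block triangular, with the invertible diagonal blocks $\mu I-A$ and $\mu\,(q*W)/\omega$. On $[0,\tau]$ it is invertible as before. Lemma \ref{linear} gives well-posedness.
\end{proof}

\subsection{The Three Regimes}

\begin{thm}\label{main}
Consider the plant \eqref{lin}, with $(A,C)$ observable, $\operatorname{rank}C=p<n$ and $\mu$ not an eigenvalue of $A$. For observers in the sense of Definition \ref{defobs}, the following hold.
\begin{enumerate}
\item[(i)] Let $0\le m<n-p$. Every uniform error bound satisfies \eqref{bound} with $L=\norm{A}$, and some observer has a uniform error bound $\rho=O(t^{-\alpha})$.
\item[(ii)] Let $n-p\le m<n$. For every $T>0$ and every positive, continuous, nonincreasing $\varepsilon$, some observer has a uniform error bound with $\rho\le\varepsilon$ on $[T,\infty)$. No uniform error bound vanishes at a finite time, and none is $o(t^{-\alpha})$ if $G$ is uniformly Lipschitz in $\hat x$.
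\item[(iii)] Let $m\ge n$. For every $T>0$, some observer with bounded gains has a uniform error bound that vanishes on $[T,\infty)$.
\end{enumerate}
\end{thm}

\begin{proof}
The negative statements are Theorem \ref{limit}(b) and Theorem \ref{nofinite}. For the positive statement in (i), take $m=0$ and a constant $K$ in \eqref{linobs} such that $A+KC$ is Hurwitz. This is the linear observer of \cite{MD}, and it is well posed by Lemma \ref{linear}. The solution $P$ of $P(A+KC)+(A+KC)^\intercal P=-I$ satisfies the hypothesis of Lemma \ref{decay}(ii), which gives the rate $t^{-\alpha}$. For (ii) and (iii), use Theorems \ref{fast} and \ref{finite} with $\rho(t)=\sup_{s\ge t}\norm{\Psi(s)}$. In each case, surplus auxiliary states are given the equation $\D\xi_i=0$.
\end{proof}

\section{Comparison with the Caputo Derivative}

The Caputo kernel has the same tail as $k$, so one might expect the same speed limit. This section shows that it fails. Consider
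\begin{equation}\label{cap}
\DC x=Ax,\qquad y=Cx,\qquad\DC\hat x=A\hat x+U(t,\hat x,y),
\end{equation}
where $\DC x=g$ means $x=x_0+I^\alpha g$.

The plant has the solution $x=\Theta(t)x_0$ with $\Theta(t)=E_\alpha(At^\alpha)$. Along a ray with $\abs{\arg z}\le\alpha\pi/2$ one has $E_\alpha(z)=\alpha^{-1}\exp(z^{1/\alpha})+O(1/z)$. Along every other ray one has $E_\alpha(z)\sim-1/(z\Gamma(1-\alpha))$ \cite[Theorems 1.3 and 1.4]{Pod}. So each ray contains only finitely many zeros of $E_\alpha$, and there is $T_0>0$ such that $\Theta(t)$ is invertible for $t\ge T_0$.

We also use the following result of Vainikko \cite[Theorem 5.2]{Vai}, restated in \cite[Theorem 1]{CTT}. If $e=e_0+I^\alpha g$ with $g$ continuous, then for $t>0$
\begin{equation}\label{marchaud}
g(t)=\frac{e(t)-e(0)}{\Gamma(1-\alpha)\,t^\alpha}+\frac{\alpha}{\Gamma(1-\alpha)}\int_0^t\frac{e(t)-e(s)}{(t-s)^{1+\alpha}}\,ds,
\end{equation}
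where the integral converges as an improper integral.

\begin{thm}\label{caputo}
Let $(A,C)$ be observable, let $r>0$, and let $\varepsilon:[0,\infty)\to(0,\infty)$ be continuous. There is a $C^\infty$ function $U$, bounded together with its first derivatives on every bounded time interval, such that the solutions of \eqref{cap} satisfy
\[
\norm{e(t)}\le\varepsilon(t)\qquad(t\ge T_0+2)
\]
for all $x_0\in\R^n$ and all $\norm{e_0}\le r$. On $[0,T_0+2]$ the error is bounded uniformly in these data.
\end{thm}

The observer uses a strong feedback that is periodic in $\hat x$ with a very short period. This feedback acts like friction: it holds the estimate in place against the memory force without knowing that force. Meanwhile the measurements correct the coordinates one by one.

Call $U$ \emph{admissible on $[0,a]$} if it is smooth and bounded with its first derivatives on $[0,a]\times\R^n\times\R^p$, and vanishes near $t=a$. Then \eqref{cap} is globally Lipschitz, and hence well posed, on $[0,a]$. Below, ``all data'' means all $x_0\in\R^n$ and all $\norm{e_0}\le r$.

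\begin{lemma}\label{step}
Let $(A,C)$ be observable and $a\ge T_0+1$. There is $\kappa\ge1$, depending only on $A$, $C$, $\alpha$ and $a$, with the following property. Let $r_1,r_2>0$, let $U$ be admissible on $[0,a]$, and suppose that $\norm{e(a)}\le r_1$ for all data. Then $U$ has an admissible extension to $[0,a+1]$ such that, for all data,
\[
\norm{e}\le\kappa r_1\ \text{ on }[a,a+1],\qquad\norm{e(a+1)}\le r_2 .
\]
\end{lemma}

\begin{proof}
We may assume that $r_2\le r_1$.

\emph{Step 1: coordinates.} If $C\Theta(t)v=0$ on $(a,a+1)$, then $CA^jv=0$ for all $j$, and so $v=0$. Hence there are times $t_1,\dots,t_n\in(a,a+1)$ and rows $C_1,\dots,C_n$ of $C$, with repetitions allowed, such that the vectors $C_i\Theta(t_i)$ are independent. Let $y_i=C_ix$ be the corresponding outputs. Let $\Lambda(t)$ be the matrix with rows
\[
\ell_i(t)=C_i\Theta(t_i)\Theta(t)^{-1}.
\]
It is smooth and invertible on $[a-1,a+1]$. Let $c\ge1$ bound $\norm{\Lambda}$ and $\norm{\Lambda^{-1}}$ there. Note that $\ell_i(t_i)=C_i$, and that $\theta_i=\ell_i(t)x(t)$ does not depend on $t$. Put
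\[
w_i=\ell_ie,\qquad\beta_0=2cr_1,\qquad\kappa=4c^2\sqrt n .
\]
If $\abs{w_i}\le2\beta_0$ for all $i$, then $\norm{e}\le\kappa r_1$.

\emph{Step 2: the feedback.} Fix $\eta>0$ with $9\eta\le\beta_0$ and $9\eta c\sqrt n\le r_2/2$. Choose smooth functions $\psi_i$ with values in $[0,1]$ and compact support in $(a,a+1)$, equal to $1$ on a closed interval $\mathcal I_i$ of positive length, and such that $\norm{\ell_i-C_i}\kappa r_1\le\eta$ on the support of $\psi_i$. On $[a,a+1]$ put
\[
U=-\gamma\chi(t)\Lambda(t)^{-1}u,\qquad u_i=\sin\frac{\ell_i(t)\hat x}{\eta}+3\psi_i(t)\tanh\frac{C_i\hat x-y_i}{\eta}.
\]
Here $\gamma>0$ is a constant that will be fixed in Step 3, and $\chi$ is a smooth function with values in $[0,1]$ and compact support in $(a,a+1)$. This extension is admissible.

We have $e=e_0+I^\alpha(Ae+U)$. Thus $e$ is bounded and H\"older continuous, with constants that depend on $U$ only through $\sup\norm{U}$ and are uniform in the data. In particular there is $\delta\in(0,1]$, independent of $\gamma$ and $\chi$, such that $\norm{e}\le2r_1$ on $[a-\delta,a]$.

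For a given $\gamma$, choose $\tau>0$ so small that, whatever $\chi$ is, $e$ varies by at most $r_2/2$ on subintervals of $[a,a+1]$ of length $\tau$. Require also that the supports of the $\psi_i$ lie in $(a+\tau,a+1-\tau)$. Then take $\chi=1$ on $[a+\tau,a+1-\tau]$. With these choices
\begin{equation}\label{start}
\abs{w_i}\le\beta_0\quad\text{on }[a-\delta,a+\tau].
\end{equation}

\emph{Step 3: barriers.} Fix the data. Since $2\pi<7$, for each $i$ and each sign $\varsigma=\pm1$ the equation
\[
\varsigma\sin\big((\theta_i+\varsigma\beta)/\eta\big)=1
\]
has solutions $\beta'\in(\beta_0,\beta_0+7\eta]$ and $\beta''\in[2\eta,9\eta]$. Let $\beta_{i,\varsigma}(t)$ be the continuous function that equals $\beta'$ before $\mathcal I_i$, equals $\beta''$ after $\mathcal I_i$, and is affine on $\mathcal I_i$. It takes values in $[2\eta,2\beta_0]$, and its Lipschitz constant is at most $2\beta_0/\abs{\mathcal I_i}$. We claim that, for a large $\gamma$ independent of the data,
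\begin{equation}\label{barrier}
\varsigma w_i<\beta_{i,\varsigma}\quad\text{on }[a-\delta,a+1-\tau],\text{ for all }i\text{ and }\varsigma .
\end{equation}

Otherwise let $t$ be the first time at which equality holds for some pair $(i,\varsigma)$. By \eqref{start}, $t>a+\tau$, so $\chi(t)=1$. On $[a-\delta,t]$ we have $\norm{e}\le\kappa r_1$. Hence $e$ is bounded on $[0,t]$ by a constant independent of $\gamma$ and of the data.

If $\psi_i(t)>0$, then $\varsigma C_ie(t)\ge\varsigma w_i(t)-\eta\ge\eta$. For $t\in\mathcal I_i$ this gives $\varsigma u_i\ge3\tanh1-1>1$. For $t\notin\mathcal I_i$, the sine term of $\varsigma u_i$ equals $1$, because $\ell_i\hat x=\theta_i+w_i$, and the other term is nonnegative. In both cases $\varsigma u_i\ge1$, and so
\begin{equation}\label{upper}
\varsigma\ell_i(t)\,\DC e(t)\le c\norm{A}\kappa r_1-\gamma .
\end{equation}

On the other hand, for $s\in[a-\delta,t]$,
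\begin{align*}
\varsigma\ell_i(t)\big(e(t)-e(s)\big)&=\varsigma w_i(t)-\varsigma w_i(s)-\varsigma\big(\ell_i(t)-\ell_i(s)\big)e(s)\\
&\ge\beta_{i,\varsigma}(t)-\beta_{i,\varsigma}(s)-\norm{\ell_i(t)-\ell_i(s)}\kappa r_1\ \ge\ -c'(t-s),
\end{align*}
with $c'$ independent of $\gamma$, of $(i,\varsigma)$ and of the data. After enlarging $c'$, the same final bound holds for $0\le s\le a-\delta$, because there $t-s\ge\delta$ and $e$ is bounded. Formula \eqref{marchaud} now gives
\[
\varsigma\ell_i(t)\,\DC e(t)\ge-\frac{c'(a+1)^{1-\alpha}}{\Gamma(2-\alpha)} .
\]
This contradicts \eqref{upper} once $\gamma>c\norm{A}\kappa r_1+c'(a+1)^{1-\alpha}/\Gamma(2-\alpha)$. We fix such a $\gamma$, and \eqref{barrier} follows.

By \eqref{barrier}, $\norm{e}\le\kappa r_1$ on $[a,a+1-\tau]$, and $\norm{e(a+1-\tau)}\le9\eta c\sqrt n\le r_2/2$. The choice of $\tau$ then gives $\norm{e}\le r_2\le\kappa r_1$ on $[a+1-\tau,a+1]$.
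\end{proof}

\begin{proof}[Proof of Theorem \ref{caputo}]
Let $a_j=T_0+1+j$, and let $\kappa_j$ be the constant of Lemma \ref{step} for $a=a_j$. Put $U=0$ on $[0,a_0]$, and set
\[
R_0=r\norm{\Theta(a_0)},\qquad R_j=\kappa_j^{-1}\min_{[a_j,a_{j+1}]}\varepsilon\quad(j\ge1).
\]
Then $\norm{e(a_0)}\le R_0$. Apply the lemma for $j=0,1,2,\dots$ with $(r_1,r_2)=(R_j,R_{j+1})$. We obtain $\norm{e}\le\kappa_jR_j$ on $[a_j,a_{j+1}]$ for every $j\ge0$. For $j\ge1$ this is at most $\varepsilon$. On $[0,a_0]$ we have $e=\Theta e_0$, which is uniformly bounded.
\end{proof}

\begin{rem}
Take an observable pair $(A,C)$ with $p<n$, such that $\mu$ is not an eigenvalue of $A$. With the Caputo derivative it has an observer of order $n$ with an exponentially decaying uniform error bound. With the ABC derivative, Theorem \ref{main} shows that this requires order $2n-p$. So the reduction of ABC equations to Caputo equations in \cite{DGGS} does not make the two observer problems equivalent.
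\end{rem}

\section{Conclusion}

For observable linear ABC plants with $p<n$, the exponent $d=1/2$ of \cite{MD} can be raised to $d=1$ and no further, unless the observer has at least $n-p$ auxiliary states. With $n-p$ such states every positive rate is attainable, and finite-time convergence takes $n$ of them. The lower bounds do not depend on the size or the smoothness of the gains, and they cover the high-gain observer of \cite{MD}.

The constructions serve to show that these bounds are sharp. They depend explicitly on time and assume an exact model, exact measurements and auxiliary states started at zero. We make no claim about their robustness. Two questions remain open. The first is the best constant in \eqref{bound} for a fixed time-invariant output. The second arises because the observer of Theorem \ref{caputo} need not keep $\hat x=x$ when $\hat x_0=x_0$: we do not know whether that theorem can be obtained with this additional property.

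\end{document}
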